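\documentclass{llncs}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\tilde b}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newtheorem{observation}[theorem]{Observation}

\begin{document}
\title{Amortized regret in every box}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Panigrahy and Popat showed that a bit predictor can compete with all partitions
of a sequence into intervals at once, paying $\alpha\sqrt x$ for an interval of
length $x$, where $\alpha$ is an absolute constant. We ask how far this extends
when the bits form an array $[n]^d$ and the parts are boxes of volume $x$.
We show that no absolute constant is possible: every algorithm needs
$\alpha=\Omega(\sqrt{\log d\,\log\log d})$. This lower bound is tight for dyadic
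boxes, and for arbitrary boxes when $n$ is bounded. For arbitrary boxes and every
$n$ we achieve $\alpha=O(\log^2 d)$, whereas known algorithms give
$\alpha=O(\sqrt{d\log n})$. So the price of not knowing the partition is unbounded
but polylogarithmic in the dimension, uniformly in the side of the array.
\end{abstract}

\section{Introduction}

In the bit prediction game an algorithm bets on each of $T$ bits before seeing it.
We place the bits at the sites of an array $X=[n]^d$, where $n\ge2$ is a power of
$2$ and $T=n^d$. The sites are visited in an arbitrary order. At site $x$ the
algorithm announces $\bt(x)\in[-1,1]$ and then learns $b(x)\in\{-1,1\}$. Its
\emph{payoff} is
$$\sum_{x\in X}b(x)\bt(x).$$

The \emph{height} of a set $B\subseteq X$ is $h(B)=\sum_{x\in B}b(x)$. The better
of the two constant predictions earns $|h(B)|$ on $B$. Even an algorithm that knows
$B$ in advance falls short of this by order $\sqrt{|B|}$ in the worst case. For
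$d=1$, one algorithm attains this order for all partitions into intervals.

\begin{theorem}[Panigrahy and Popat \cite{PP}]\label{pp}
Let $d=1$. For an absolute constant $\alpha<10$, there is an algorithm whose payoff
is at least $\sum_i(|h(X_i)|-\alpha\sqrt{|X_i|})$ for every $b$ and every partition
$X_1,\dots,X_k$ of $X$ into intervals.
\end{theorem}

The experimental data in \cite{PP} already form an array, indexed by stock, day and
minute. A trend during the same minutes of many consecutive days occupies one box
of this array, but many short intervals of time. This suggests the following
benchmark.

\begin{definition}[Box payoff function]
For a family $\cF$ of nonempty subsets of $X$ containing the singletons, let
$$P^{\cF}_\alpha(b)=\max_{\cQ}\sum_{Q\in\cQ}\bigl(|h(Q)|-\alpha\sqrt{|Q|}\bigr),$$
where $\cQ$ ranges over the partitions of $X$ into members of $\cF$. Let
$\alpha(\cF)$ be the least $\alpha$ for which $P^\cF_\alpha$ is \emph{feasible},
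meaning that some algorithm earns at least $P^\cF_\alpha(b)$ on every $b$.

A \emph{box} is a product of $d$ intervals. It is \emph{aligned}, or dyadic, if each
interval has the form $(2^ij,2^i(j+1)]$. We write $\alpha(d,n)$ for the constant of
the family of all boxes, and $\alpha^A(d,n)$ for that of the aligned boxes.
\end{definition}

\begin{theorem}[Main Theorem]\label{main}
There is an absolute constant $C$ such that, for all sufficiently large $d$ and all $n$,
$$\tfrac1{10}\sqrt{\log d\,\log\log d}\ \le\ \alpha^A(d,n)\ \le\ \alpha(d,n)\ \le\ C\log^2(2d).$$
The upper bound holds for every $d\ge1$.
\end{theorem}

Thus Theorem \ref{pp} holds in each dimension, but no constant serves all
dimensions. In two cases the lower bound has exactly the right order.

\begin{theorem}[Appendix \ref{app:tight}]\label{tight}
As $d\to\infty$, $\alpha^A(d,n)=\Theta(\sqrt{\log d\,\log\log d})$ uniformly in $n$.
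For each fixed $n$, also $\alpha(d,n)=\Theta(\sqrt{\log d\,\log\log d})$.
\end{theorem}

For arbitrary boxes with $n$ unbounded, we do not close the gap in Theorem \ref{main}.

The case $n=2$ is also a statement about a single sequence of length $T=2^d$. Write
time in binary. An aligned interval fixes some leading digits. If a part may fix
any set of digits, so that it can recur periodically, then the optimal constant
becomes $\Theta(\sqrt{\log\log T\,\log\log\log T})$.

The proof of Theorem \ref{pp} works with partitions obtained by repeated halving.
Call a partition of $X$ \emph{hierarchical} if it arises from $\{X\}$ by repeatedly
cutting a part in half along some coordinate. These partitions cannot give our
lower bound.

\begin{observation}[Appendix \ref{app:hier}]\label{hier}
For hierarchical partitions, $\alpha=\sqrt{2\log(32d^3)}$ is feasible.
\end{observation}

As in \cite{PP}, feasibility reduces to a question about random bits.

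\begin{observation}[Cover \cite{cover}]\label{cover}
$P^\cF_\alpha$ is feasible if and only if $\E P^\cF_\alpha(b)\le0$ for uniformly
random $b$.
\end{observation}

{\bf Algorithm and running time:} Our upper bounds are attained by Cover's
predictor, recalled in Section \ref{sec:alg}. We do not claim that it is efficient.
The lower bound holds for all algorithms, including randomized ones.

\subsection{Related work}

Pasteris et al.\ \cite{reset} proved the analogue of Theorem \ref{pp} for online
convex optimization, again for intervals. Without amortization, some interval $I$
has regret $\Omega(\sqrt{|I|\log T})$ \cite{DM}. Algorithms for specialists and time
selection functions \cite{FSSW,BM}, applied to all boxes, have regret
$O(\sqrt{|B|\,d\log n})$ on each box $B$. Chatterjee and Goswami \cite{CG} study
online prediction of piecewise regular functions on $[n]^d$ under square loss, and
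also pay the logarithm of the number of boxes for each part. We know of no published
bound on $\alpha(d,n)$ that is independent of $n$ for $d\ge3$, and of no lower bound
that grows with $d$.

Both steps of the proof in \cite{PP} meet obstacles in high dimension. Cutting
boxes into aligned boxes loses a factor exponential in $d$. Moreover, for $d\ge3$ a
partition into aligned boxes need not respect any halving of $X$ \cite{AHKWW}.

Korshunov and Kuznetsov showed that the shortest DNF of a random Boolean function
has order $2^d/(\log d\log\log d)$ terms; see Pippenger \cite{pip}. Our lower bound
uses a version of the upper half of this result in which the subcubes are disjoint.
We prove it by a nibble \cite{rodl}, a method applied to subcubes in \cite{pip,ABP}.

The upper bounds borrow several ideas: bounding a selected sum by entropy \cite{RZ}
and chaining such bounds \cite{AAV}, exposing a structure in random order
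\cite{radha}, resampling from the posterior \cite{MNSZ}, and random pivots in
tournaments \cite{ACN}. The main new ingredients are Lemmas \ref{product} and
\ref{entropy} and Theorem \ref{overlap}.

\subsection{Overview of the proof}

For the lower bound, we partition a randomly colored $\{0,1\}^d$ into monochromatic
subcubes of average size $\Omega(\log d\log\log d)$. The benchmark then gets every
bit right, while any algorithm earns $0$ in expectation.

For the upper bound, we give the penalty a combinatorial meaning. There is a random
subgrid that meets each box $B$ with probability exactly $\sqrt{|B|/T}$. Hence
$\sum_Q\sqrt{|Q|/T}$ is the expected number of parts that the subgrid meets. The
gain of the best partition is bounded by the entropy of its signs at independently
sampled sites (Lemma \ref{chain}). This is at most their entropy on the subgrid,
with no loss in the dimension (Lemma \ref{product}).

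It remains to show that a box partition of the subgrid has entropy $O(\log^2d)$ per
part, although each part has $2d$ endpoints (Lemma \ref{entropy}). The neighbors of
a part at one of its corners form a tournament, and $O(\log d)$ of them determine
nearly all the coordinates of that corner. A second partition, drawn from the
posterior, gives these neighbors short names.

\section{Proof of Main theorem}

\subsection{Preliminaries}

Logarithms and entropies $H$ are to base $e$, and $O(\cdot)$ hides absolute
constants. The parts of a partition are its \emph{cells}. From now on $b$ is
uniformly random. By Observation \ref{cover}, $\alpha(\cF)\le\alpha$ if and only if
\begin{equation}\label{crit}
\E\sum_{Q\in\cQ}|h(Q)|\ \le\ \alpha\,\E\sum_{Q\in\cQ}\sqrt{|Q|}
\end{equation}
for every random partition $\cQ$ into members of $\cF$, jointly distributed with $b$.
We use the bound $\E e^{\langle g,b\rangle}\le e^{\|g\|^2/2}$ for fixed $g$, and the
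following standard lemma.

\begin{lemma}\label{select}
Let $Z$ take finitely many values and be jointly distributed with $b$. If
$\E e^{\Phi(z,b)}\le1$ for each fixed $z$, then $\E\Phi(Z,b)\le H(Z)$.
\end{lemma}
\begin{proof}
If $p$ is the law of $Z$, then
$\E[p(Z)e^{\Phi(Z,b)}]\le\sum_zp(z)\E e^{\Phi(z,b)}\le1$. Apply Jensen's
inequality. \qed
\end{proof}

\begin{definition}[Sibuya sample]
Let $N$ be the number of leaves of a branching process in which each node has $0$ or
$2$ children, each with probability $1/2$. A \emph{Sibuya sample} of a finite set $Y$
is the set of values of $N$ independent uniform draws from $Y$.
\end{definition}

The tree is finite almost surely. The generating function of $N$ satisfies
$G=(z+G^2)/2$, so $G(z)=1-\sqrt{1-z}$. This is Sibuya's distribution \cite{sib} with
parameter $1/2$. We need three of its properties.
\begin{itemize}
\item[(S1)] $\Pr[N>m]=\binom{2m}m4^{-m}$. Hence $\Pr[N\ge m]\ge1/(2\sqrt m)$ and
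$\E N^{1/4}<\infty$.
\item[(S2)] Let $\Gamma,\Gamma'$ be independent Sibuya samples and $y$ a uniform
point. Conditioning on the root gives, for every set function $\phi$,
$$\E\phi(\Gamma\cup\Gamma')=2\E\phi(\Gamma)-\E\phi(\{y\}).$$
\item[(S3)] The number of draws in a subset of density $a$ has generating function
$G(1-a+az)=1-\sqrt a\sqrt{1-z}$. So it is nonzero with probability $\sqrt a$, and
given this it is distributed as $N$.
\end{itemize}

\subsection{The lower bound}

Throughout this subsection $d$ is sufficiently large and $\Lambda=\log d\,\log\log d$.

\begin{lemma}\label{nibble}
A uniformly random two-coloring of $\{0,1\}^d$ admits a partition into monochromatic
subcubes whose expected number of cells is at most $28\cdot2^d/\Lambda$.
\end{lemma}
\begin{proof}
We cover each color separately, in rounds. A point is \emph{live} if it has the given
color and is not yet covered. Let $m=\lceil\sqrt d\,\rceil$, and fix
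$\lfloor d/m\rfloor$ disjoint sets $J_1,J_2,\dots$ of $m$ coordinates. A
\emph{$J$-slice} is a subcube whose set of free coordinates is $J$. Round $r$ acts
separately on each $J_r$-slice, with fresh coins and by a translation invariant rule.

Before round $r$, all points are therefore live with the same probability $u_r$,
where $u_1=1/2$. The status of a point depends only on the colors and coins in its
$(J_1\cup\dots\cup J_{r-1})$-slice. The points of a $J_r$-slice lie in distinct such
slices, so they are live \emph{independently}.

If $u=u_r\le\log^{-2}d$, we stop and cover the live points by singletons. Otherwise
let $k$ be the largest integer with
\begin{equation}\label{kdef}
(2^k-1)\log(1/u)\le\tfrac k4\log m,
\end{equation}
and let $V=2^k$. Since $\log2\le\log(1/u)\le2\log\log d$, we have $k\ge1$ and
$V\le\log^2d$. Maximality gives $2V\log(1/u)>\frac{k+1}8\log d$. This implies first
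that $k+1\ge\log\log d$, and then that
\begin{equation}\label{Vlow}
V\ge\frac{\Lambda}{16\log(1/u)}.
\end{equation}

Define $q$ by $q\binom mku^{V-1}=1/(4V)$. By \eqref{kdef},
$q\le m^{k/4}/\binom mk\le1$. Mark each $k$-dimensional subcube of the slice
independently with probability $q$. A \emph{candidate} is a marked subcube all of
whose points are live. Accept every candidate that meets no other candidate.

Condition on a given subcube being a candidate. Exactly
$\binom kj2^{k-j}\binom{m-k}{k-j}$ subcubes meet it in dimension $j<k$, and each is a
candidate with conditional probability $qu^{V-2^j}$. Since $(2^j-1)/j$ increases,
\eqref{kdef} gives $u^{1-2^j}\le m^{j/4}$. Also
$\binom{m-k}{k-j}\le\binom mk(\frac k{m-k})^j$. So the expected number of other
candidates that it meets is at most
$$Vq\binom mku^{V-1}\sum_{j\ge0}\Bigl(\frac{k^2m^{1/4}}{m-k}\Bigr)^j\le\frac12 .$$
Thus a candidate is accepted with probability at least $1/2$. Accepted subcubes are
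disjoint, so
$$u_r-u_{r+1}\ge\frac12\binom mkqu^V=\frac u{8V}\ge\frac{u_r}{8\log^2d}.$$
We therefore stop within $O(\log^3d)$ rounds, before the sets $J_r$ run out.

Round $r$ accepts $2^d(u_r-u_{r+1})/V$ subcubes in expectation. By \eqref{Vlow}, the
expected number of cells of this color is at most
$$\frac{16\cdot2^d}{\Lambda}\int_0^{1/2}\log(1/u)\,du+\frac{2^d}{\log^2d}
\le\frac{14\cdot2^d}{\Lambda}.$$
Adding the two colors proves the lemma. \qed
\end{proof}

Now halve $X$ in every direction, obtaining $2^d$ blocks of $v=(n/2)^d$ sites. Color
each block by the sign of its height, breaking ties by fair coins. Lemma \ref{nibble}
gives a partition $\cQ$ of $X$ into aligned boxes, within which the heights of the
blocks do not cancel. The height of a block has second moment $v$ and fourth moment at
most $3v^2$, so its mean absolute value is at least $\sqrt{v/3}$. Hence
$$\E\sum_Q|h(Q)|\ge2^d\sqrt{v/3},\qquad
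\E\sum_Q\sqrt{|Q|}\le\sqrt{T\,\E|\cQ|}\le2^d\sqrt{28v/\Lambda}.$$
By \eqref{crit}, $\alpha^A(d,n)\ge\sqrt{\Lambda/84}$. This proves the lower bound in
Theorem \ref{main}.

\subsection{Passing to a random subgrid}

For a random function $f:X\to\{-1,1\}$, the set function $F(S)=H(f|_S)$ is monotone
and submodular.

\begin{lemma}\label{chain}
Let $f$ be jointly distributed with $b$, and let $\Gamma$ be a Sibuya sample of $X$.
Then $\E\langle f,b\rangle\le40\sqrt T\;\E F(\Gamma)$.
\end{lemma}
\begin{proof}
Let $x_1,x_2,\dots$ be independent uniform sites, independent of $(f,b)$. Put
$F_m=\E F(\{x_1,\dots,x_m\})$ and $f_m=\E[f\mid x_i,f(x_i):i\le m]$. The increments of
$F_m$ are nonincreasing, so $F_{2m}\le2F_m$. The variance of a sign is at most twice
its entropy, so
$$\E\|f-f_m\|^2\le2T(F_{m+1}-F_m).$$
For $m\ge1$ the right side is at most $2TF_m/m$.

Suppose that a vector $g$ is determined by $(x_i,f(x_i))_{i\le m}$. Condition on the
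sites and apply Lemma \ref{select} with $\Phi=\eta\langle g,b\rangle-\eta^2\|g\|^2/2$.
Averaging over the sites and optimizing $\eta$ gives
$\E\langle g,b\rangle\le(2F_m\E\|g\|^2)^{1/2}$.

Apply this to the martingale increments $f_1-f_0,f_2-f_1,f_4-f_2,\dots$. Since
$\E\langle f_0,b\rangle=0$ and $f_m\to f$, we obtain
$$\E\langle f,b\rangle\le5\sqrt T\sum_{i\ge0}2^{-i/2}F_{2^i}
\le20\sqrt T\sum_{m\ge1}\frac{F_m-F_{m-1}}{\sqrt m}.$$
Finally $\E F(\Gamma)=\sum_m(F_m-F_{m-1})\Pr[N\ge m]$, and (S1) completes the proof.
\qed
\end{proof}

\begin{lemma}\label{product}
Let $F$ be any monotone submodular function on the subsets of
$Y=Y_1\times\dots\times Y_d$. Let $\Gamma$ be a Sibuya sample of $Y$, and let
$\Gamma_i$ be independent Sibuya samples of the $Y_i$. Then
$$\E F(\Gamma)\le\E F(\Gamma_1\times\dots\times\Gamma_d).$$
\end{lemma}
\begin{proof}
First let $d=2$. Take Sibuya samples $U,U'$ of $Y_1$ and $V,V'$ of $Y_2$, and uniform
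points $x\in Y_1$, $y\in Y_2$, all independent. Put
$$g=\E F(U\times V),\quad r=\E F(\{x\}\times V),\quad c=\E F(U\times\{y\}),$$
and $a=\E F(\{(x,y)\})$. By (S2),
\begin{gather*}
\E F((U\cup U')\times V)=2g-r,\qquad \E F(U\times(V\cup V'))=2g-c,\\
\E F((U\cup U')\times(V\cup V'))=4g-2r-2c+a .
\end{gather*}
Let $D=(U\times V)\cup(U'\times V')$, $S=D\cup(U\times V')$ and $S'=D\cup(U'\times V)$.
The set $S$ is the union of $U\times(V\cup V')$ and $(U\cup U')\times V'$, both of
which contain $U\times V'$. Hence $\E F(S)\le3g-r-c$, and likewise for $S'$. Next,
$S\cap S'\supseteq D$ and $S\cup S'=(U\cup U')\times(V\cup V')$. Hence
\begin{equation}\label{twocopy}
\E F(D)\le2(3g-r-c)-(4g-2r-2c+a)=2g-a .
\end{equation}

Consider replacing a copy of $U\times V$ by a uniform point with probability $1/2$,
and otherwise by the union of two independent copies. By \eqref{twocopy}, this does
not increase $\E F$. The same is true inside a union with an independent set $R$,
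because $F(R\cup\cdot)$ is monotone and submodular. Start from one copy, make this
replacement for $m$ generations, and discard the remaining copies. As $m\to\infty$
the result converges to a Sibuya sample of $Y$. Thus $\E F(\Gamma)\le g$.

For $d>2$, let $\Gamma^*$ be an independent Sibuya sample of
$Y_2\times\dots\times Y_d$. The case $d=2$ gives
$\E F(\Gamma)\le\E F(\Gamma_1\times\Gamma^*)$. Now fix $\Gamma_1$ and apply induction
to $F(\Gamma_1\times\cdot)$. \qed
\end{proof}

\subsection{The entropy of a box partition}

Let $s(B)$ be the number of sites along the longest side of a box $B$.

\begin{lemma}\label{entropy}
Let $\cQ$ be any random partition of a grid $[n_1]\times\dots\times[n_d]$ into boxes,
and let $W=\E\sum_{Q\in\cQ}\bigl(1+s(Q)^{1/4}/d\bigr)$. Then $H(\cQ)=O(W\log^2(2d))$.
\end{lemma}
\begin{proof}
Let $\cR_1=\cQ$. For $t=\frac12,\frac14,\dots$, form $\cR_t$ by keeping each cell of
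$\cR_{2t}$ independently with probability $1/2$. These sets form a Markov chain and
$H(\cR_t)\to0$, so
\begin{equation}\label{telescope}
H(\cQ)=\sum_{t=1/2,1/4,\dots}I_t,\qquad I_t=I(\cQ;\cR_{2t}\mid\cR_t).
\end{equation}
Fix $t$. Using fresh randomness, draw $\cQ'$ from the conditional law of $\cQ$ given
$\cR_{t/2}$. The pair $(\cQ,\cQ')$ is exchangeable, and both partitions contain
$\cR_{t/2}$. For a cell $B$ of either partition, let $j(B)$ be the number of cells of
the other partition that meet $B$.

\medskip\noindent\emph{Step 1: the two partitions overlap sparsely.} We claim that
\begin{equation}\label{moment}
J:=\E\sum_{K\in\cQ'}j(K)^2=\E\sum_{Q\in\cQ}j(Q)^2=O(d^3t^{-2}W).
\end{equation}
Write $J=\E\sum j(K)$, where the sum is over intersecting pairs
$(K,Q)\in\cQ'\times\cQ$. Call a pair \emph{heavy} if
$j(K)>\frac{16d}t\log(s(K)+s(Q))$.

Condition on $\cQ$. A box that meets $j\ge2$ cells of $\cQ$ can belong to $\cQ'$ only
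if none of them is in $\cR_{t/2}$. This has probability at most $e^{-tj/2}$, and
$je^{-tj/2}\le\frac4te^{-tj/4}$. At most $(s+s(Q))^{2d}$ boxes with longest side $s$
meet a given $Q$. So the heavy pairs contribute at most
$$\frac4t\,\E\sum_Q\sum_{s\ge1}(s+s(Q))^{2d}(s+s(Q))^{-4d}\le\frac{4W}t .$$
For the other pairs use $\log(s+s')\le\log2s+\log2s'$. By exchangeability they
contribute at most
$$\frac{32d}t\,\E\sum_Qj(Q)\log(2s(Q))\le\frac J2+\frac{512d^2}{t^2}\,\E\sum_Q\log^2(2s(Q)).$$
The last expectation is $O(dW)$, which proves \eqref{moment}.

\medskip\noindent\emph{Step 2: descriptions bound the information.} A
\emph{description} starts from the $2d$ endpoints of a cell $K\in\cQ'$ and applies a
finite list of instructions of two kinds.
\begin{itemize}
\item A \emph{pointer} names one of the $r\le j(K)$ cells of $\cR_t$ that meet $K$.
It either replaces each upper endpoint by its minimum with that of the named cell, or
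replaces each lower endpoint by the corresponding maximum. Its weight is $1/(8r)$.
\item A \emph{correction} adds an integer $z\ne0$ to one endpoint. Its weight is
$1/(32dz^2)$.
\end{itemize}
The weight of a description is the product of the weights of its instructions, and
its \emph{cost} is $\log(1/\text{weight})$. For each $K$ the instruction weights sum to
at most $1/2$. So if $\pi_B$ is the total weight of the descriptions that produce the
box $B$, then $\sum_B\pi_B\le2|\cQ'|$.

The numbers $\pi_B$ are determined by $\cS=(\cR_t,\cQ')$. Given $\cR_t$, the partition
$\cQ'$ is independent of $(\cQ,\cR_{2t})$, so $I_t=I(\cQ;\cR_{2t}\mid\cS)$. Given $\cQ$
and $\cS$, the cells of $\cQ\setminus\cR_t$ lie in $\cR_{2t}$ independently with
probability $\delta=t/(1-t)\le2t$. Let $p_B=\Pr[B\in\cQ\setminus\cR_t\mid\cS]$. The
binary entropy $\varphi$ satisfies $y\log(1/y)\le\varphi(y)\le y\log(e/y)$. By
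subadditivity of entropy,
$$I_t\le\E\sum_B\bigl(\varphi(\delta p_B)-p_B\varphi(\delta)\bigr)
\le\delta\,\E\sum_Bp_B\log\frac e{p_B}.$$
Moreover $p\log(e/p)\le p\log(1/\pi)+\pi$ for all $\pi>0$. Therefore, if each
$Q\in\cQ$ has a description of cost $\ell(Q)$, then
\begin{equation}\label{info}
I_t\le2t\Bigl(\E\sum_{Q\in\cQ}\ell(Q)+2W\Bigr).
\end{equation}

\medskip\noindent\emph{Step 3: cheap descriptions exist.} Condition on
$(\cQ,\cQ',\cR_{t/2})$ and fix $Q\in\cQ$. Choose a corner of $Q$ by a fair coin in each
direction. Some cell $K\in\cQ'$ contains this corner with probability at least
$1/j(Q)$. Fix such a $K$ and call it the \emph{host} of $Q$. Say that an endpoint of
$Q$ \emph{sticks out} if it lies outside the corresponding side of $K$. At most one
endpoint per direction sticks out, and each one halves the probability. So at most
$\log_2j(Q)$ endpoints stick out.

We describe the upper endpoints of $Q$, starting from $K$. The lower endpoints are
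handled symmetrically. Let $v$ be the upper corner of $Q\cap K$, and let
$Z=\{i:v+e_i\in K\}$, where $e_i$ is the $i$th unit vector. For $i\in Z$, let
$Q_i\in\cQ$ be the cell containing $v+e_i$. Then $Q_i\ne Q$. The $Q_i$ are distinct,
because a box containing $v+e_i$ and $v+e_k$ with $i\ne k$ contains $v$.

For every $k$, the $k$th upper endpoint of $Q_i$ is at least $v_k$. Say that $i$
\emph{beats} $k$ if it equals $v_k$. If $i\ne k$ and $i$ does not beat $k$, then
$v+e_i+e_k\in Q_i$. This site cannot lie in both $Q_i$ and $Q_k$. Hence, of any two
elements of $Z$, at least one beats the other.

No $Q_i$ is in $\cR_{t/2}$. Otherwise it would be a cell of $\cQ'$ meeting $K$, hence
equal to $K$, which meets $Q$. So the $Q_i$ lie in $\cR_t$ independently, each with
probability $t/(2-t)$. Give the elements of $Z$ independent exponential clocks of rate
$1$, coupled so that $Q_i\in\cR_t$ exactly when clock $i$ rings by a fixed time
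$u_0\ge t/2$.

Start with $U=Z$. Whenever the clock of a current member of $U$ rings, call it a
\emph{pivot}, and delete from $U$ the pivot and everything it beats. Stop at time
$u_0$. Each pivot is uniform in the current $U$, so on average it deletes at least
$|U|/2$ elements. The expected number of pivots is thus at most
$\sum_{r\ge0}\min(1,d2^{-r})=O(\log2d)$. Also, the expected size $m(u)$ of $U$ at time
$u$ satisfies $m'\le-\frac12\E|U|^2\le-\frac12m^2$. Hence $m(u_0)\le\min(d,4/t)$.

Apply the upper pointer to $Q_i$ for each pivot $i$. The $k$th upper endpoint now lies
between $v_k$ and that of $K$. It equals $v_k$ unless $k$ is a pivot or remains in $U$.
In turn, $v_k$ is the upper endpoint of $Q$ unless that endpoint sticks out. Repair
each exception by one correction, which has $|z|\le s(K)+s(Q)$.

Put $Y_Q=j(Q)+j(K)+s(Q)^{1/8}+s(K)^{1/8}$ and $\lambda_Q=\log(2dY_Q)$. Every instruction
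used costs $O(\lambda_Q)$, and their expected number is $O(\lambda_Q+\min(d,1/t))$. So
\begin{equation}\label{cost}
\E[\ell(Q)\mid\cQ,\cQ',\cR_{t/2}]=O\bigl(\lambda_Q^2+\min(d,1/t)\lambda_Q\bigr).
\end{equation}

\medskip\noindent\emph{Step 4: summation.} A cell $K$ hosts at most $j(K)$ cells, and
$js^{1/8}\le j^2+s^{1/4}$. So \eqref{moment} gives $\E\sum_QY_Q=O(MW)$, where
$M=d^3t^{-2}$. For $a\in\{1,2\}$ we have $\lambda_Q^a=O(\log^a(2dM)+Y_Q/M)$, and hence
$\E\sum_Q\lambda_Q^a=O(W\log^a(2d/t))$. By \eqref{info} and \eqref{cost},
$$I_t=O\Bigl(W\bigl(t\log^2(2d/t)+\min(td,1)\log(2d/t)\bigr)\Bigr).$$
Summed over $t=\frac12,\frac14,\dots$, each of the two terms gives $O(W\log^2(2d))$.
The lemma follows from \eqref{telescope}. \qed
\end{proof}

\subsection{The upper bound}

Let $\cQ$ be a random box partition of $X$, jointly distributed with $b$. On each cell
$Q$ let $f$ be the sign of $h(Q)$, taking $+1$ for a tie. Then
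$\sum_Q|h(Q)|=\langle f,b\rangle$.

Let $\Pi=\Gamma_1\times\dots\times\Gamma_d$, where the $\Gamma_i$ are Sibuya samples of
$[n]$, independent of each other and of $(\cQ,b)$. Number each $\Gamma_i$ in increasing
order. For fixed $\Pi$, the nonempty sets $Q\cap\Pi$ then form a random box partition
of a grid. Let $W_\Pi$ be its parameter in Lemma \ref{entropy}. This partition and one
sign per cell determine $f|_\Pi$, so $F(\Pi)=O(W_\Pi\log^2(2d))$.

By (S3), $\Pi$ meets a box $Q$ with probability $\sqrt{|Q|/T}$. Given that it does,
each side of $Q\cap\Pi$ is stochastically at most $N$, so the conditional mean of
$s(Q\cap\Pi)^{1/4}$ is at most $d\,\E N^{1/4}$. Therefore
$$\E W_\Pi\le(1+\E N^{1/4})\;\E\sum_Q\sqrt{|Q|/T}.$$
Lemmas \ref{chain} and \ref{product} now give
$$\E\sum_Q|h(Q)|\le40\sqrt T\;\E F(\Pi)=O(\log^2(2d))\;\E\sum_Q\sqrt{|Q|}.$$
By \eqref{crit}, this completes the proof of Theorem \ref{main}. \qed

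\section{Algorithm and running time}\label{sec:alg}

We recall the proof of Observation \ref{cover}, which does not depend on the order of
the sites. Write $P=P^\cF_\alpha$. Every algorithm has expected payoff $0$ on random
bits, so $\E P\le0$ is necessary. Conversely, at site $x$ predict
$$\bt(x)=\tfrac12\bigl(\E[P\mid\text{past},\,b(x)=1]-\E[P\mid\text{past},\,b(x)=-1]\bigr),$$
where the unseen bits are uniform. Flipping one bit changes $P$ by at most $2$, so
$\bt(x)\in[-1,1]$. The gain $b(x)\bt(x)$ is the change in the conditional expectation
of $P$. The total payoff is therefore $P(b)-\E P$.

As in \cite{PP}, one random completion per step gives the same payoff in expectation,
using two evaluations of $P$. For hierarchical partitions, dynamic programming over the
aligned boxes evaluates $P$ in $O(d(2n)^d)$ operations. For arbitrary box partitions we
know no efficient evaluation.

\begin{thebibliography}{99}
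\bibitem{ACN} Ailon, N., Charikar, M., Newman, A.: Aggregating inconsistent
information: ranking and clustering. J. ACM 55 (2008)
\bibitem{ABP} Alon, N., Balogh, J., Potapov, V.N.: Partitioning the hypercube into
smaller hypercubes. arXiv:2401.00299
\bibitem{AHKWW} Angel, O., Holroyd, A.E., Kozma, G., W\"astlund, J., Winkler, P.: The
phase transition for dyadic tilings. Trans. Amer. Math. Soc. 366, 1029--1046 (2014)
\bibitem{AAV} Asadi, A.R., Abbe, E., Verd\'u, S.: Chaining mutual information and
tightening generalization bounds. NeurIPS (2018)
\bibitem{BM} Blum, A., Mansour, Y.: From external to internal regret. J. Mach. Learn.
Res. 8 (2007)
\bibitem{CG} Chatterjee, S., Goswami, S.: Spatially adaptive online prediction of
piecewise regular functions. arXiv:2203.16587
\bibitem{cover} Cover, T.: Behavior of sequential predictors of binary sequences.
Trans. Fourth Prague Conference on Information Theory (1965)
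\bibitem{DM} Daniely, A., Mansour, Y.: Competitive ratio versus regret minimization:
achieving the best of both worlds. arXiv:1904.03602
\bibitem{FSSW} Freund, Y., Schapire, R.E., Singer, Y., Warmuth, M.K.: Using and
combining predictors that specialize. STOC (1997)
\bibitem{MNSZ} Mossel, E., Niles-Weed, J., Sun, N., Zadik, I.: A second moment proof of
the spread lemma. arXiv:2209.11347
\bibitem{PP} Panigrahy, R., Popat, P.: Optimal amortized regret in every interval.
arXiv:1304.7577
\bibitem{reset} Pasteris, S., Hicks, C., Mavroudis, V., Herbster, M.: Online convex
optimisation: the optimal switching regret for all segmentations simultaneously.
arXiv:2405.20824
\bibitem{pip} Pippenger, N.: The shortest disjunctive normal form of a random Boolean
function. Random Structures Algorithms 22 (2003)
\bibitem{radha} Radhakrishnan, J.: An entropy proof of Bregman's theorem. J. Combin.
Theory Ser. A 77, 161--164 (1997)
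\bibitem{rodl} R\"odl, V.: On a packing and covering problem. European J. Combin. 6
(1985)
\bibitem{RZ} Russo, D., Zou, J.: Controlling bias in adaptive data analysis using
information theory. AISTATS (2016)
\bibitem{sib} Sibuya, M.: Generalized hypergeometric, digamma and trigamma
distributions. Ann. Inst. Statist. Math. 31 (1979)
\end{thebibliography}

\appendix
\section{Omitted Proofs}

\subsection{Tightness of the lower bound}\label{app:tight}

\begin{theorem}\label{overlap}
Let $L\ge1$. Suppose that, whenever $x\in B\in\cF$,
\begin{equation}\label{sparse}
\sum_{C\in\cF:\,x\in C}\Bigl(\frac{|B\cap C|^2}{|B|\,|C|}\Bigr)^L\le e .
\end{equation}
Then $\alpha(\cF)=O(\sqrt{L\log4L})$.
\end{theorem}

This implies Theorem \ref{tight}, as follows. An aligned box through $x$ is determined
by its side lengths $2^{k_1},\dots,2^{k_d}$. For two such boxes the ratio in
\eqref{sparse} is $2^{-\|k-k'\|_1}$. With $L=\log_2(2d+1)$, the sum is at most
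$(1+1/d)^d\le e$. For arbitrary boxes, at most $n^2$ intervals of $[n]$ contain a given
point, and two distinct ones have ratio at most $1-1/n$. With $L=n\log(dn^2)$, the sum
is again at most $(1+1/d)^d$. The matching lower bounds are in Theorem \ref{main}.

\begin{proof}
Let $\cQ$ be as in \eqref{crit}, and write $\mu(B)=|B|/T$. Let $x_1,x_2,\dots$ be
independent uniform sites, independent of $(\cQ,b)$, and let $B_t$ be the cell
containing $x_t$. For a cell $Q$, let $\tau_Q$ be the first $t$ with $x_t\in Q$, and let
$Y_Q=\tau_Q\mu(Q)$. Put $\psi(y)=y+4L\log(4L/y)$. We first show that
\begin{equation}\label{claim}
H_t:=H(B_t\mid x_1,\dots,x_t,B_1,\dots,B_{t-1})\le\E\sum_{Q:\,\tau_Q=t}\psi(Y_Q).
\end{equation}

Fix $t$ and let $\cR=(x_i,B_i)_{i<t}$. Using fresh randomness, draw $\cQ'$ from the law
of $\cQ$ given $\cR$. Let $x=x_t$ and $B=B_t$, and let $B'$ be the cell of $\cQ'$
containing $x$. Let $\chi$ be the indicator that $x\notin B_1\cup\dots\cup B_{t-1}$. If
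$\chi=0$, then $B'=B$. Put
$$\ell(B,C)=1+L\log\frac{|B|\,|C|}{|B\cap C|^2},$$
so that $\sum_{C\ni x}e^{-\ell(B,C)}\le1$. Conditional independence, Gibbs' inequality
and symmetry give
\begin{equation}\label{a1}
H_t=H(B'\mid\cR,x,B)\le M:=\E[\chi\ell(B,B')]
=\E\Bigl[\chi\Bigl(1+2L\log\frac{|B|}{|B\cap B'|}\Bigr)\Bigr].
\end{equation}

Let $\nu(C)$ be the total measure of the cells of $\cQ$ that meet $C$. If $\chi=1$, then
$B'$ is disjoint from $B_1,\dots,B_{t-1}$, so $x_1,\dots,x_{t-1}$ avoid every cell of
$\cQ$ that meets $B'$. Given $(\cQ,x)$, a fixed $C\ni x$ has this property with
probability
$$(1-\nu(C))^{t-1}\le(1-\mu(B))^{t-1}e^{-(t-1)(\nu(C)-\mu(B))}.$$
The first factor on the right is $\E[\chi\mid\cQ,x]$. Summing over the possible values
$C$ of $B'$ gives
$$\E\bigl[\chi\,e^{(t-1)(\nu(B')-\mu(B))-\ell(B,B')}\bigr]\le\E\chi .$$
Since $e^y\ge1+y$ and $\nu\le1$, it follows that
\begin{equation}\label{a2}
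\E[\chi\,t\nu(B')]\le M+\E[\chi(1+t\mu(B))].
\end{equation}

Given $(\cQ,\cQ',\cR,B')$, the value of $\chi$ is fixed and $x$ is uniform in $B'$. So
the conditional mean of $|B|/|B\cap B'|$ is $\nu(B')/\mu(B')$. Jensen's inequality and
$\log y\le y-1$ give
$$\E\Bigl[\chi\log\frac{|B|}{|B\cap B'|}\Bigr]\le
\E\Bigl[\chi\Bigl(\frac{t\nu(B')}{4L}-1+\log\frac{4L}{t\mu(B')}\Bigr)\Bigr].$$
By symmetry we may replace $\mu(B')$ by $\mu(B)$ here. Substituting this and \eqref{a2}
into \eqref{a1} yields
$$M\le\tfrac12M+\tfrac12\E\bigl[\chi\bigl(3-4L+\psi(t\mu(B))\bigr)\bigr].$$
As $L\ge1$, this proves \eqref{claim}.

Now let $D=L\log4L$ and $\eta_t=\sqrt{Dt/T}$. For a fixed set $Q$ we have
$\E e^{\eta|h(Q)|}\le2e^{\eta^2|Q|/2}$, and disjoint sets have independent heights.
Condition on the sites and apply Lemma \ref{select} to $Z=(B_1,\dots,B_m)$. Together
with \eqref{claim}, this shows that all partial sums of the sequence
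$$a_t=\E\sum_{Q:\,\tau_Q=t}\bigl(\eta_t|h(Q)|-\tfrac12\eta_t^2|Q|-\log2-\psi(Y_Q)\bigr)$$
are nonpositive. Since $1/\eta_t$ decreases, summation by parts gives
$\sum_ta_t/\eta_t\le0$. That is,
$$\E\sum_Q|h(Q)|\le\E\sum_Q\sqrt{|Q|}\,
\Bigl(\frac{\sqrt{DY_Q}}2+\frac{\log2+\psi(Y_Q)}{\sqrt{DY_Q}}\Bigr).$$
Given $\cQ$, the time $\tau_Q$ is geometric, so $\E Y_Q=1$ and $\Pr[Y_Q\le y]\le y$.
Hence $\E Y_Q^{1/2}\le1$, $\E Y_Q^{-1/2}\le2$ and $\E[Y_Q^{-1/2}\log(1/Y_Q)]\le4$. The
factor in parentheses therefore has conditional mean $O(\sqrt D)$, and \eqref{crit}
follows. \qed
\end{proof}

\subsection{Hierarchical partitions}\label{app:hier}

We prove Observation \ref{hier} by the recursion of \cite{PP}, using exponential moments
in place of tail bounds. For an aligned box $B$, let $P(B)$ be the maximum of
$\sum_Q(|h(Q)|-\alpha\sqrt{|Q|})$ over hierarchical partitions of $B$. Let $m_v$ be the
largest value of $\E e^{\alpha P(B)/\sqrt v}$ over aligned boxes with $|B|=v$.

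The best partition either leaves $B$ whole or begins with one of at most $d$ cuts. The
two halves of a cut are independent, so Jensen's inequality gives
$$m_1\le2e^{-\alpha^2/2},\qquad m_{2v}\le2e^{-\alpha^2/2}+d\,m_v^{\sqrt2}.$$
For $\alpha^2=2\log(32d^3)$, the first term equals $\frac12(2d)^{-3}$. Since
$3(\sqrt2-1)>1$, induction gives $m_v\le(2d)^{-3}<1$ for all $v$. By Jensen's inequality
$\E P(X)<0$, and the predictor of Section \ref{sec:alg} applies. \qed

\end{document}
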